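\documentclass{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{cite}

\newtheorem{prop}{Proposition}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\newtheorem{rem}{Remark}

\newcommand{\abs}[1]{\left|#1\right|}
\newcommand{\Sd}{\mathcal{S}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\A}{\mathcal{A}}

\title{A short proof of the construction theorems for minimally persistent formations in the plane}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we give a short proof of the theorems of Hendrickx,
Fidan, Yu, Anderson and Blondel on the construction of
two-dimensional minimally persistent graphs. These directed graphs
describe formations of autonomous agents that keep their shape
with as few unilateral distance constraints as possible. The
theorems state that every such graph on $n\geq 2$ vertices can be
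built from a single edge, through minimally persistent graphs
only, either by $n-2$ standard or atypical Henneberg operations,
or by standard Henneberg operations and edge reversals. We obtain
both from one induction step. The directed paths needed in this
step all come from a single count, made in the graph left by the
deletion of a vertex of degree three. Only the combinatorial
characterization of minimal persistence is taken from earlier
work without proof.
\end{abstract}

\section{Introduction}\label{sec:intro}

A group of autonomous agents moving in the plane can keep its
shape by controlling only a few of its inter-agent distances. When
each of these distances is entrusted to a single agent, the
formation is described by a directed graph, in which an edge
$(i,j)$ means that $i$ must stay at a fixed distance from $j$.
Informally, the graph is \emph{persistent} if the shape is
preserved as soon as every agent does its best to meet its own
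constraints, and it is \emph{minimally persistent} if this is no
longer true after the deletion of any one edge. These notions were
introduced in \cite{HADB} as directed counterparts of rigidity and
minimal rigidity.

Minimally rigid graphs are generated from one edge by two
operations, vertex addition and edge splitting
\cite{Henneberg,Laman,TayWhiteley}. Both have a standard directed
version \cite{Eren}, but these do not generate all minimally
persistent graphs \cite{HADB}. Hendrickx, Fidan, Yu, Anderson and
Blondel \cite{HFYAB} (see also \cite{HFYAB08}) found two ways of
completing them. Their set $\T$ adds the reversal of one edge, and
their set $\A$ adds an ``atypical'' version of each standard
operation. They proved that each set generates all two-dimensional
minimally persistent graphs \cite[Theorems 2 and 4]{HFYAB}, and
deduced that any such formation can be reorganized into any other
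without ever losing minimal persistence.

The two theorems have separate proofs in \cite{HFYAB}, and we know
of no later simplification. For $\T$, the underlying undirected
graph is first built by a Henneberg sequence. Its degrees of
freedom are then repositioned, the remaining misdirected edges are
decomposed into cycles, and each cycle reversal is simulated by
path reversals. For $\A$, the main task is to find a directed path
between two neighbors of a vertex of degree three. This is done by
constructing an auxiliary minimally persistent graph, finding a
path there, and carrying it back through an analysis of three
cases.

In this paper, \emph{we derive both theorems from one induction
step that needs none of these constructions}. Deleting a vertex of
degree three leaves a graph with exactly four degrees of freedom.
If a new edge can be inserted between two vertices of that graph,
the set of vertices reachable from them carries at least four
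degrees of freedom, and therefore all of them. A path to one of
these degrees of freedom gives the result for $\A$, and a path to
another gives the result for $\T$.

The ingredients are classical. Lemma \ref{lem:pair} below is due
to Laman \cite{Laman}, and we include its usual proof. Counting
degrees of freedom on a reachable set is the principle of the
pebble game \cite{JacobsHendrickson,BergJordan,LeeStreinu}; the
closest statement is \cite[Lemma 13]{LeeStreinu}, and the same
count is made for minimally persistent graphs in
\cite[Proposition 4]{HFYAB}. The division into cases according to
the degrees of a vertex, and the reversal of a path one edge at a
time, are also taken from \cite{HFYAB}. Our contribution is to
make the count in the non-rigid graph left by the deletion, where
it is exact, and to observe that it then settles both theorems.

In Section \ref{sec:def}, we recall the characterization of
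minimal persistence and define the operations. Section
\ref{sec:three} contains two lemmas on vertices of degree three,
from which the theorems are deduced in Section \ref{sec:main}. We
close with some comments in Section \ref{sec:concl}.

\section{Minimal persistence and directed operations}\label{sec:def}

In this section, we fix the notation and recall the definitions of
\cite{HFYAB}. Graphs are finite, directed and loopless, have at
least two vertices, and are considered up to a renaming of the
vertices. Paths are directed and simple, and may have length zero.
Persistence always refers to the plane.

\subsection{Minimally persistent graphs}

Let $G=(V,E)$ be a graph. We write $d^+(v)$ and $d^-(v)$ for the
out-degree and the in-degree of $v$. For $X\subseteq V$, we denote
by $e_G(X)$ the number of edges with both ends in $X$, and we set
\[
f_G(X)=2\abs{X}-e_G(X).
\]
This number does not depend on the directions of the edges. As in
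\cite{HFYAB}, the starting point is the following criterion, which
combines Laman's theorem with the characterization of minimal
persistence in \cite{HADB}. The reader may take it as a
definition.

\begin{prop}[\cite{Laman,HADB}]\label{prop:char}
A graph $G=(V,E)$ is minimally persistent if and only if
\begin{itemize}
\item[(i)] $f_G(V)=3$, and $f_G(X)\geq 3$ for all $X\subseteq V$
with $\abs{X}\geq 2$;
\item[(ii)] $d^+(v)\leq 2$ for all $v\in V$.
\end{itemize}
\end{prop}

In particular, two vertices are joined by at most one edge. The
only minimally persistent graph on two vertices is a single edge,
called the \emph{leader-follower seed}. When (ii) holds, we say
that $v$ has $2-d^+(v)$ \emph{degrees of freedom}.

\subsection{The sets $\Sd$, $\T$ and $\A$}

The following four operations are performed on a minimally
persistent graph. Each creates a new vertex $i$, and $j,k,l$
denote distinct existing vertices.
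\begin{itemize}
\item \emph{Standard vertex addition}: add $(i,j)$ and $(i,k)$.
\item \emph{Standard edge splitting}: replace an edge $(j,k)$ by
$(j,i)$, $(i,k)$ and $(i,l)$.
\item \emph{Atypical vertex addition}: if $d^+(j)\leq 1$, add
$(j,i)$ and $(i,k)$.
\item \emph{Atypical edge splitting}: given an edge $(k,l)$ and a
path from $j$ to $k$, reverse all the edges of the path and
replace $(k,l)$ by $(j,i)$, $(i,k)$ and $(i,l)$.
\end{itemize}
The two standard operations form the set $\Sd$, and the four
together form $\A$.

An \emph{edge reversal} replaces an edge $(u,v)$ with
$d^+(v)\leq 1$ by $(v,u)$. It preserves (i) and (ii). Since it
leaves $u$ with out-degree at most one, it can be undone by
another edge reversal. The set $\T$ consists of $\Sd$ and the edge
reversal. We write $\A^{-1}$ and $\T^{-1}$ for the sets of inverse
operations.

\section{Deleting a vertex of degree three}\label{sec:three}

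Throughout this section, $G=(V,E)$ is minimally persistent, and
$i$ is a vertex whose incident edges are $(j,i)$, $(i,k)$ and
$(i,l)$. Let $H$ be the graph obtained by deleting $i$, let
$W=V\setminus\{i\}$, and write $f=f_H$. If $X\subseteq W$ contains
$j$, $k$ and $l$, then $f(X)=f_G(X\cup\{i\})+1$. Hence
\begin{equation}\label{eq:four}
f(W)=4,\qquad\text{and}\qquad f(X)\geq 4\ \text{ whenever }\
\{j,k,l\}\subseteq X\subseteq W.
\end{equation}

We call a pair of vertices of $H$ \emph{addable} if $f(X)\geq 4$
for every $X\subseteq W$ containing it. In the language of
\cite{HFYAB}, the pair is joined in $H$ by neither an explicit nor
an implicit edge. Adding to $H$ an edge between the vertices of an
addable pair gives a graph satisfying (i), whatever the directions
of the edges.

\begin{lem}[Laman]\label{lem:pair}
At least one of the pairs $\{j,k\}$, $\{j,l\}$, $\{k,l\}$ is
addable.
\end{lem}
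\begin{proof}
Otherwise, these pairs lie respectively in sets $X$, $Y$, $Z$ on
which $f$ equals $3$. If two of the sets, say $X$ and $Y$, share
at least two vertices, then $e_H(X\cup Y)\geq
e_H(X)+e_H(Y)-e_H(X\cap Y)$ gives
\[
f(X\cup Y)\leq f(X)+f(Y)-f(X\cap Y)\leq 3.
\]
If not, the pairwise intersections are $\{j\}$, $\{k\}$ and
$\{l\}$. No edge then lies in two of the sets, and their union has
$\abs{X}+\abs{Y}+\abs{Z}-3$ vertices, so that $f(X\cup Y\cup
Z)\leq 9-6=3$. Both conclusions contradict \eqref{eq:four}.
\end{proof}

The next lemma provides all the paths that we need.

\begin{lem}\label{lem:reach}
If $\{k,l\}$ is addable, then every vertex with out-degree at most
one in $H$ is the end of a path of $H$ starting at $k$ or at $l$.
\end{lem}
\begin{proof}
Let $R$ be the set of vertices reachable in $H$ from $k$ or $l$,
these two included. No edge of $H$ leaves $R$, so $e_H(R)$ is the
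sum of the out-degrees on $R$. Therefore
\[
4\leq f(R)=\sum_{v\in R}\bigl(2-d_H^+(v)\bigr)\leq
\sum_{v\in W}\bigl(2-d_H^+(v)\bigr)=f(W)=4 .
\]
The terms are nonnegative, so $d_H^+(v)=2$ for every $v$ outside
$R$.
\end{proof}

\section{Obtaining all minimally persistent graphs using $\A$ or $\T$}\label{sec:main}

We can now prove the induction step for both sets of operations.

\begin{prop}\label{prop:step}
Let $G=(V,E)$ be a minimally persistent graph on $n\geq 3$
vertices. Then $G$ can be obtained
\begin{itemize}
\item[(a)] from a minimally persistent graph on $n-1$ vertices by
one operation of $\A$;
\item[(b)] from a minimally persistent graph on $n-1$ vertices by
one operation of $\Sd$ followed by at most $n$ edge reversals.
\end{itemize}
\end{prop}
\begin{proof}
The in-degrees sum to $2n-3$, so some vertex $i$ has $d^-(i)\leq
1$. Its total degree is $f_G(V\setminus\{i\})-1\geq 2$. Thus
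$(d^-(i),d^+(i))$ is $(0,2)$, $(1,1)$ or $(1,2)$. Let $H$ be the
graph obtained by deleting $i$.

If $i$ has degree two, then $H$ satisfies (i) and (ii). In the
case $(0,2)$, $G$ comes from $H$ by a standard vertex addition. In
the case $(1,1)$, the in-neighbor $j$ of $i$ has out-degree at
most one in $H$. So $G$ comes from $H$ by an atypical vertex
addition, and also by a standard one followed by the reversal of
$(i,j)$.

Suppose now that the edges at $i$ are $(j,i)$, $(i,k)$ and
$(i,l)$. Note that $k$ and $l$ play the same role. By Lemma
\ref{lem:pair}, one of two cases occurs.

\smallskip
\emph{Case 1: $\{j,k\}$ or $\{j,l\}$ is addable}, say $\{j,k\}$.
Add $(j,k)$ to $H$. The resulting graph satisfies (i), and its
vertices have the same out-degrees as in $G$. It is thus minimally
persistent, and a standard splitting of $(j,k)$ turns it into $G$.
This proves (a) and (b).

\smallskip
\emph{Case 2: $\{k,l\}$ is addable.} For (a), observe that $j$ has
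out-degree at most one in $H$. By Lemma \ref{lem:reach}, $H$
contains a path to $j$ from $k$ or $l$, say from $k$. Reverse this
path and add $(k,l)$. The resulting graph satisfies (i). Its
vertices have the same out-degrees as in $G$, because $j$ regains
the out-going edge that it lost with $i$, and $k$ loses one and
gains one. It is thus minimally persistent, and an atypical
splitting of $(k,l)$ along the reversed path turns it into $G$.

For (b), take a vertex $p$ with out-degree at most one in $G$.
Such a vertex exists since $\abs{E}<2n$, and it is not $i$. By
Lemma \ref{lem:reach}, $H$ contains a path to $p$ from $k$ or $l$,
say again from $k$. Preceded by $(j,i)$ and $(i,k)$, it forms a
directed walk of $G$ that has at most $n$ edges, all distinct, and
ends at $p$. Reverse these edges one by one, starting from $p$.
Each step is an edge reversal, since it leaves a degree of freedom
at the head of the edge to be reversed next. In the minimally
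persistent graph so obtained, the edges at $i$ are $(k,i)$,
$(i,j)$ and $(i,l)$, and $\{k,l\}$ is still addable. This graph
falls under Case 1, with $k$ as the in-neighbor of $i$, and so
comes from a minimally persistent graph by a standard edge
splitting. Undoing the reversals gives $G$.
\end{proof}

Since edge reversals preserve minimal persistence, induction on
$n$ gives Theorems 4 and 2 of \cite{HFYAB}.

\begin{thm}\label{thm:main}
Let $G$ be a minimally persistent graph on $n\geq 2$ vertices.
Starting from a leader-follower seed, one can obtain $G$
\begin{itemize}
\item[(a)] by exactly $n-2$ operations of $\A$;
\item[(b)] by a sequence of operations of $\T$.
\end{itemize}
In both constructions, every intermediate graph is minimally
persistent.
\end{thm}

Proposition \ref{prop:step}(b), read backwards, is moreover
Theorem 3 of \cite{HFYAB}, and it shows that $O(n^2)$ operations
suffice in Theorem \ref{thm:main}(b). Running one construction
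backwards and another forwards, we recover the results of
\cite{HFYAB} on reorganization, with the same bounds.

\begin{cor}
Let $G$ and $G'$ be minimally persistent graphs on $n\geq 2$ and
$n'\geq 2$ vertices. One can pass from $G$ to $G'$, through
minimally persistent graphs only, by at most $n+n'-4$ operations
of $\A\cup\A^{-1}$, and also by $O(n^2+n'^2)$ operations of
$\T\cup\T^{-1}$.
\end{cor}

The proofs are now complete. The two remarks below concern other
facts of \cite{HFYAB}, which we did not need.

\begin{rem}
Every operation of $\A$ preserves minimal persistence, and not
only those selected above. Indeed, it adds one vertex $i$ and a
net total of two edges, and it respects (ii). A set $X$ of old
vertices gains no edge. The set $X\cup\{i\}$ spans at most two
more edges than $X$ did, since it contains the three new edges of
a splitting only if $X$ contained the removed one. As the
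neighbors of $i$ are distinct, (i) follows.
\end{rem}

\begin{rem}
Two minimally persistent graphs $G$ and $G'$ with the same
underlying undirected graph are related by edge reversals
\cite[Proposition 7]{HFYAB}. This too can be seen without
reversing cycles. Let $D\neq\varnothing$ be the set of edges of
$G$ that are directed differently in $G'$. The vertices reachable
in $G$ from the heads of these edges cannot all have out-degree
two, as $f_G$ would vanish on their set. Let then $P$ be a
shortest path of $G$ from such a head to a vertex $p$ with a
degree of freedom. If $P$ has length zero, reverse an edge of $D$
entering $p$, which makes $D$ smaller. Otherwise, every edge
entering $p$ in $G$ also enters it in $G'$, so $p$ has a degree of
freedom in both graphs. Reversing the last edge of $P$ in both
leaves $D$ unchanged and shortens $P$. The claim follows by
induction on $\abs{D}$ and then on the length of $P$.
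\end{rem}

\section{Conclusions and future work}\label{sec:concl}

We have deduced the two construction theorems of \cite{HFYAB} from
Laman's lemma and one count of degrees of freedom. After the
deletion of a vertex with in-degree one and out-degree two, either
a standard edge splitting can be undone at once, or the two
out-neighbors together reach every degree of freedom of the
remaining graph. The sets $\A$ and $\T$ correspond to two choices
of the degree of freedom to be used.

From the point of view of the agents, the required path is found
by a single search from these two out-neighbors. Our argument
gives however no useful bound on its length. It therefore does not
answer the question, raised in \cite{HFYAB}, of whether the
atypical edge splitting could be replaced by operations reversing
a bounded number of edges. It also relies on Laman's count, and
says nothing about formations in three dimensions.

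\begin{thebibliography}{10}

\bibitem{BergJordan}
A.R. Berg and T.~Jord\'an.
\newblock Algorithms for graph rigidity and scene analysis.
\newblock In {\em Algorithms -- ESA 2003}, volume 2832 of {\em Lecture Notes in
  Computer Science}, pages 78--89. Springer, 2003.

\bibitem{Eren}
T.~Eren, B.D.O. Anderson, A.S. Morse, and P.N. Belhumeur.
\newblock Information structures to secure control of rigid formations with
  leader-follower structure.
\newblock In {\em Proc. of the American Control Conference}, pages 2966--2971,
  2005.

\bibitem{HADB}
J.M. Hendrickx, B.D.O. Anderson, J.-C. Delvenne, and V.D. Blondel.
\newblock Directed graphs for the analysis of rigidity and persistence in
  autonomous agent systems.
\newblock {\em International Journal of Robust and Nonlinear Control},
  17:960--981, 2007.

\bibitem{HFYAB}
J.M. Hendrickx, B.~Fidan, C.~Yu, B.D.O. Anderson, and V.D. Blondel.
\newblock Primitive operations for the construction and reorganization of
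  minimally persistent formations.
\newblock arXiv:cs/0609041, 2006.

\bibitem{HFYAB08}
J.M. Hendrickx, B.~Fidan, C.~Yu, B.D.O. Anderson, and V.D. Blondel.
\newblock Formation reorganization by primitive operations on directed graphs.
\newblock {\em IEEE Transactions on Automatic Control}, 53(4):968--979, 2008.

\bibitem{Henneberg}
L.~Henneberg.
\newblock {\em Die graphische {S}tatik der starren {S}ysteme}.
\newblock Leipzig, 1911.

\bibitem{JacobsHendrickson}
D.J. Jacobs and B.~Hendrickson.
\newblock An algorithm for two-dimensional rigidity percolation: the pebble
  game.
\newblock {\em Journal of Computational Physics}, 137:346--365, 1997.

\bibitem{Laman}
G.~Laman.
\newblock On graphs and rigidity of plane skeletal structures.
\newblock {\em J. Engrg. Math.}, 4:331--340, 1970.

\bibitem{LeeStreinu}
A.~Lee and I.~Streinu.
\newblock Pebble game algorithms and sparse graphs.
\newblock {\em Discrete Mathematics}, 308:1425--1437, 2008.
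\newblock Numbering as in arXiv:math/0702129.

\bibitem{TayWhiteley}
T.~Tay and W.~Whiteley.
\newblock Generating isostatic frameworks.
\newblock {\em Structural Topology}, (11):21--69, 1985.

\end{thebibliography}

\end{document}
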